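# An elementary proof of the characterization of the $\mathbf P_2$-property in semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $L$ be a linear transformation on the space of real symmetric $n\times n$ matrices. For an invertible real matrix $Q$, put $\widehat L(X):=Q^TL(QXQ^T)Q$. Gowda, Song, and Ravindran proved that three conditions are equivalent: $L$ has the $\mathbf P_2$-property; all principal subtransformations of all the $\widehat L$ have the **GUS**-property; all of them have the **P**-property. We give a short, self-contained proof. One identity replaces the block matrix computations, and the implicit function theorem replaces the fixed point theory behind the existence of solutions. We also give short proofs that the $\mathbf P_2$, **GUS**, and **P** properties coincide for two-sided multiplication transformations, and that they coincide with strict monotonicity for self-adjoint transformations and for normal Lyapunov and Stein transformations.

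## 1. INTRODUCTION

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle:=\operatorname{trace}(XY)$. For a linear transformation $L:\mathcal S^n\to\mathcal S^n$ and a matrix $C\in\mathcal S^n$, the *semidefinite linear complementarity problem* SDLCP$(L,C)$ asks for an $X$ with

$$X\succeq0,\qquad Y:=L(X)+C\succeq0,\qquad \langle X,Y\rangle=0.$$

Following Gowda and Song [5], we say that $L$ has the

(a) *strict monotonicity property* if $\langle L(X),X\rangle>0$ whenever $0\ne X\in\mathcal S^n$;

(b) ***GUS**-property* if SDLCP$(L,C)$ has exactly one solution for each $C\in\mathcal S^n$;

(c) ***P**-property* if $X=0$ is the only $X\in\mathcal S^n$ with $XL(X)=L(X)X\preceq0$;

(d) *$\mathbf P_2$-property* if $X,Y\succeq0$ and $(X-Y)\,L(X-Y)\,(X+Y)\preceq0$ force $X=Y$.

These properties are ordered by

$$\text{strict monotonicity}\Rightarrow\mathbf P_2\Rightarrow\mathbf{GUS}\Rightarrow\mathbf P. \tag{1}$$

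The first implication is due to Parthasarathy, Sampangi Raman, and Sriparna [11], and the other two to Gowda and Song [5]. The standard examples, for a real $n\times n$ matrix $A$, are the *Lyapunov*, *Stein*, and *two-sided multiplication* transformations

$$L_A(X):=AX+XA^T,\qquad S_A(X):=X-AXA^T,\qquad M_A(X):=AXA^T.$$

Our subject is the main theorem of Gowda, Song, and Ravindran [6, Theorem 5], restated below as Theorem 3. It characterizes the $\mathbf P_2$-property by the **GUS**-property, or equally the **P**-property, of the principal subtransformations of the transformations $\widehat L$. Gowda and Sznajder [7] later studied such conditions on Euclidean Jordan algebras under the names ultra **GUS** and ultra **P**. A variant of the $\mathbf P_2$-property is treated in [2].

The proof in [6] is the simplest earlier one that we know. It consists of a congruence computation and two block matrix computations, and it imports $\mathbf P_2\Rightarrow\mathbf{GUS}\Rightarrow\mathbf P$ from [5]. The existence of solutions in [5] rests in turn on Karamardian's theorem [8], and so on fixed point theory. We simplify this proof in two ways.

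First, a congruence followed by a passage to a principal subtransformation is a single congruence by a rectangular matrix. The three computations then become one identity, equation (2) below.

Second, the $\mathbf P_2$-property says that a certain matrix equation has only the zero solution. Three substitutions in this equation give the uniqueness of solutions, the compactness of a homotopy set, and the nonsingularity of a derivative. A solution is then obtained by minimizing the homotopy parameter. *The whole proof uses only linear algebra, compactness, and the implicit function theorem*, and it assumes no result on complementarity problems.

Several ingredients are borrowed. The uniqueness computation is a rearrangement of the one in [5], and the use of positive and negative parts for $\mathbf{GUS}\Rightarrow\mathbf P$ also comes from [5]. Normalizing $X+Y$ by a congruence is the idea of [11] and [6]. The homotopy is the central path of interior-point methods; see Kojima, Megiddo, and Noma [9] for $\mathbf P_0$-functions on $R^n$, and Kojima, Shindoh, and Hara [10] for monotone semidefinite problems. Continuation methods for nonmonotone problems, under other hypotheses, appear in [3] and [4]. Our contribution is identity (2), together with the observation that the $\mathbf P_2$-property directly supplies everything that the path argument needs.

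## 2. PRELIMINARIES

All matrices are real unless stated otherwise. As in [6], $N\succeq0$ means that $N$ is *symmetric* and positive semidefinite. The notations $N\preceq0$ and $N\succ0$ also include symmetry. A possibly nonsymmetric matrix $A$ is *positive definite* if $x^TAx>0$ for all $x\ne0$, and *negative definite* if $-A$ is positive definite.

We use the following facts from linear algebra.

(i) For $X,Y\succeq0$, we have $\langle X,Y\rangle=0$ if and only if $YX=0$.

(ii) Two symmetric matrices commute if and only if their product is symmetric. In that case they have a common orthonormal basis of eigenvectors.

(iii) A matrix $R$ of full column rank has a left inverse. Hence $RNR^T=0$ if and only if $N=0$, and $RNR^T\preceq0$ if and only if $N\preceq0$.

For $Z\in\mathcal S^n$ we write $Z=Z_+-Z_-$, where $Z_\pm\succeq0$ arise by replacing each eigenvalue $z$ of $Z$ with $\max(\pm z,0)$.

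## 3. PRINCIPAL SUBTRANSFORMATIONS

DEFINITION 1. Let $L:\mathcal S^n\to\mathcal S^n$ be linear, and let $R$ be an $n\times r$ matrix of rank $r\ge1$. The *compression* $L[R]:\mathcal S^r\to\mathcal S^r$ is given by

$$L[R](Z):=R^TL(RZR^T)R.$$

For a nonempty $\alpha\subseteq\{1,\dots,n\}$, let $E_\alpha$ consist of the columns of the identity matrix indexed by $\alpha$. The *principal subtransformation* $L_{\alpha\alpha}$ of [6] pads $Z$ with zeros, applies $L$, and extracts the $\alpha\times\alpha$ block. In other words, $L_{\alpha\alpha}=L[E_\alpha]$. For $\widehat L=L[Q]$ with $Q$ invertible, we therefore have $(\widehat L)_{\alpha\alpha}=L[QE_\alpha]$.

Independent columns can be extended to a basis, so every $R$ in Definition 1 has the form $QE_\alpha$. Thus *the principal subtransformations of the various $\widehat L$ are exactly the compressions of $L$*.

If $X=RUR^T$ and $Y=RVR^T$ with $U,V\in\mathcal S^r$, substitution gives

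$$(X-Y)\,L(X-Y)\,(X+Y)=R\,\Big((U-V)\;L[R](U-V)\;(U+V)\Big)R^T. \tag{2}$$

## 4. THE $\mathbf P_2$-PROPERTY

LEMMA 2. *A linear transformation $L:\mathcal S^n\to\mathcal S^n$ with the $\mathbf P_2$-property has the **GUS**-property.*

*Proof.* For $H,S,T\in\mathcal S^n$, we have

$$S\pm H\succeq0,\quad T\succeq0,\quad L(H)S+TH=0\quad\Longrightarrow\quad H=0. \tag{3}$$

Indeed, $HL(H)S=-HTH\preceq0$, so the $\mathbf P_2$-property applies to the pair $\frac12(S\pm H)$. Now fix $C\in\mathcal S^n$.

*Uniqueness.* Let $X_1,X_2$ solve SDLCP$(L,C)$, and put $Y_i:=L(X_i)+C$. Then

$$(Y_1-Y_2)(X_1+X_2)+(Y_1+Y_2)(X_1-X_2)=2(Y_1X_1-Y_2X_2)=0.$$

By (3) with $(H,S,T)=(X_1-X_2,\,X_1+X_2,\,Y_1+Y_2)$, we get $X_1=X_2$.

*Existence.* Put $D:=I-L(I)-C$. Let $K$ be the set of pairs $(X,t)\in\mathcal S^n\times[0,1]$ such that

$$X\succeq0,\qquad Y:=L(X)+C+tD\succeq0,\qquad YX=tI.$$

This set is closed and contains $(I,1)$. It is also bounded. Otherwise there are $(X_k,t_k)\in K$ with $\|X_k\|\to\infty$ and $X_k/\|X_k\|\to H$, where $0\ne H\succeq0$. Dividing $Y_kX_k=t_kI$ by $\|X_k\|^2$ and taking limits gives $L(H)H=0$. This contradicts (3) with $S=H$ and $T=0$.

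Choose $(X,t)\in K$ with $t$ least, and suppose that $t>0$. Then $X\succ0$ and

$$L(X)+C+tD-tX^{-1}=0. \tag{4}$$

The derivative of the left side with respect to $X$ is the linear map $H\mapsto L(H)+tX^{-1}HX^{-1}$ on $\mathcal S^n$. Take $H$ in its kernel, scaled so that $X\pm H\succeq0$. Then $L(H)X+tX^{-1}H=0$, and (3) with $S=X$ and $T=tX^{-1}$ gives $H=0$. The derivative is therefore invertible.

By the implicit function theorem, (4) has a solution $(X',t')$ with $X'\succ0$ and $0<t'<t$. This pair lies in $K$, with $Y=t'(X')^{-1}$, contrary to the choice of $t$. Hence $t=0$, and $X$ solves SDLCP$(L,C)$. $\square$

THEOREM 3 (Gowda, Song, and Ravindran [6]). *Let $L:\mathcal S^n\to\mathcal S^n$ be linear. For invertible $Q\in R^{n\times n}$, write $\widehat L(X):=Q^TL(QXQ^T)Q$. The following conditions are equivalent.*

(a) *$L$ has the $\mathbf P_2$-property.*

(b) *$(\widehat L)_{\alpha\alpha}$ has the **GUS**-property for all invertible $Q$ and all nonempty $\alpha\subseteq\{1,\dots,n\}$.*

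(c) *$(\widehat L)_{\alpha\alpha}$ has the **P**-property for all invertible $Q$ and all nonempty $\alpha\subseteq\{1,\dots,n\}$.*

*Proof.* By Section 3, (b) and (c) are statements about all compressions $L[R]$.

$(a)\Rightarrow(b)$: By (2) and fact (iii), each $L[R]$ inherits the $\mathbf P_2$-property from $L$. Apply Lemma 2 to $L[R]$.

$(b)\Rightarrow(c)$: Let $\Gamma$ have the **GUS**-property. Suppose that $W:=\Gamma(Z)$ satisfies $ZW=WZ\preceq0$. In a common eigenbasis the eigenvalues satisfy $z_iw_i\le0$, so $W_+Z_+=W_-Z_-=0$. Hence $Z_+$ and $Z_-$ both solve SDLCP$(\Gamma,C)$ for

$$C:=W_+-\Gamma(Z_+)=W_--\Gamma(Z_-).$$

Thus $Z_+=Z_-$, that is, $Z=0$.

$(c)\Rightarrow(a)$: Let $X,Y\succeq0$ make the left side of (2) $\preceq0$. If $X+Y=0$, then $X=Y=0$. Otherwise write $X+Y=RR^T$ with $R$ of full column rank. Since $X,Y\succeq0$, their ranges lie in the range of $X+Y$, which is that of $R$. So $X=RUR^T$ and $Y=RVR^T$ with $U,V$ symmetric, and $U+V=I$ by (iii).

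Now (2) and (iii) give $Z\,L[R](Z)\preceq0$ for $Z:=U-V$. The two factors commute by (ii). Hence $Z=0$ by (c), and $X=Y$. $\square$

**Remarks.** Karamardian's theorem yields existence under the weaker **P**-property [5]. Theorem 3 needs existence only under $\mathbf P_2$, and this stronger hypothesis is what makes the derivative in Lemma 2 invertible.

We have also reproved all of (1). Its last two implications are Lemma 2 and the step $(b)\Rightarrow(c)$. For the first, let $L$ be strictly monotone and $Z\ne0$. Then

$$\operatorname{trace}\big(Z\,L[R](Z)\big)=\langle RZR^T,L(RZR^T)\rangle>0,$$

so (c) holds.

The next result combines [6, Corollary 6] with a theorem of Bhimasankaram et al. [1]. A comparison of traces replaces the diagonalization and eigenvector argument of [6].

COROLLARY 4. *For $A\in R^{n\times n}$, each of the $\mathbf P_2$, **GUS**, and **P** properties of $M_A$ is equivalent to $A$ being positive definite or negative definite.*

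*Proof.* Let $A$ be definite. Since $M_A=M_{-A}$, we may take it to be positive definite. Then $M_A[R]=M_B$ with $B:=R^TAR$. Both $B$ and $B^{-T}$ are positive definite. If $N:=-ZBZB^T\succeq0$ with $Z$ symmetric, then

$$-\operatorname{trace}(ZBZ)=\operatorname{trace}(NB^{-T})=\operatorname{trace}(N^{1/2}B^{-T}N^{1/2})\ge0.$$

But $\operatorname{trace}(ZBZ)$ is the sum of $z^TBz$ over the columns $z$ of $Z$, so $Z=0$. By Theorem 3, $M_A$ has the $\mathbf P_2$-property. By (1), it has the other two.

Conversely, let $M_A$ have the **P**-property. We use the rank-one test of [12], as presented in [6]. If $x^TAx=0$, then $X:=xx^T$ satisfies $XM_A(X)=0$, so $x=0$. A real quadratic form that vanishes only at the origin is definite. $\square$

## 5. SELF-ADJOINT AND NORMAL TRANSFORMATIONS

For completeness, we treat the remaining reverse implications of [6, Theorems 1–3] by one argument. It extends the one given there for the self-adjoint case. Recall that $L$ is *normal* if it commutes with its adjoint $L^T$.

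THEOREM 5. *Let $L:\mathcal S^n\to\mathcal S^n$ be a self-adjoint linear transformation, or a normal transformation of the form $L_A$ or $S_A$. Then the four properties in (1) are equivalent.*

*Proof.* Let $L$ have the **P**-property. Its real eigenvalues are positive, because $L(X)=\lambda X$ gives $XL(X)=L(X)X=\lambda X^2$. We claim that all its eigenvalues have positive real part. This is immediate if $L$ is self-adjoint.

In the other two cases, let $Av=\lambda v$ with $v$ a nonzero complex vector. The symmetric matrix $X:=\operatorname{Re}(vv^*)$ has positive trace, and

$$L_A(X)=2(\operatorname{Re}\lambda)X,\qquad S_A(X)=(1-|\lambda|^2)X.$$

So every eigenvalue $\lambda$ of $A$ satisfies $\operatorname{Re}\lambda>0$ if $L=L_A$, and $|\lambda|<1$ if $L=S_A$. These transformations are restrictions of $A\otimes I+I\otimes A$ and $I-A\otimes A$. Their eigenvalues thus have the form $\lambda+\mu$ and $1-\lambda\mu$, respectively, where $\lambda,\mu$ are eigenvalues of $A$. The claim follows.

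Since $L$ is normal, the eigenvalues of $\frac12(L+L^T)$ are the real parts of those of $L$. Hence $L$ is strictly monotone, and (1) completes the proof. $\square$

## 6. CONCLUDING REMARKS

The characterization of the $\mathbf P_2$-property rests on two formulas. Identity (2) carries the property between $L$ and its compressions, and implication (3) gives both uniqueness and existence of solutions. The results themselves are those of [6] and of the earlier work cited above; only the proofs have been simplified. The proof of $(c)\Rightarrow(a)$ uses a factor $R$ of $X+Y$ whose columns need not be orthonormal, so it does not address the question in [6] about restricting $Q$ to orthogonal matrices.

## REFERENCES

1. P. Bhimasankaram, T. Parthasarathy, A.L.N. Murthy, G.S.R. Murthy, Complementarity problems and positive definite matrices, Algorithmic Oper. Res. 7 (2013) 94–102.

2. A. Chandrashekaran, T. Parthasarathy, V. Vetrivel, On the $P_2'$ and $P_2$-properties in the semidefinite linear complementarity problem, Linear Algebra Appl. 432 (2010) 134–143.

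3. X. Chen, H. Qi, Cartesian P-property and its applications to the semidefinite linear complementarity problem, Math. Program. 106 (2006) 177–201.

4. C.B. Chua, H. Lin, P. Yi, Uniform nonsingularity and complementarity problems over symmetric cones, manuscript, Nanyang Technological University.

5. M.S. Gowda, Y. Song, On semidefinite linear complementarity problems, Math. Program. 88 (2000) 575–587; errata, 91 (2001) 199–200.

6. M.S. Gowda, Y. Song, G. Ravindran, On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems, Linear Algebra Appl. 370 (2003) 355–368. Theorem numbers refer to the revised manuscript of January 2003.

7. M.S. Gowda, R. Sznajder, Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras, Math. Oper. Res. 31 (2006) 109–123.

8. S. Karamardian, An existence theorem for the complementarity problem, J. Optim. Theory Appl. 19 (1976) 227–232.

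9. M. Kojima, N. Megiddo, T. Noma, Homotopy continuation methods for nonlinear complementarity problems, Math. Oper. Res. 16 (1991) 754–774.

10. M. Kojima, S. Shindoh, S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, SIAM J. Optim. 7 (1997) 86–125.

11. T. Parthasarathy, D. Sampangi Raman, B. Sriparna, Relationship between strong monotonicity property, $P_2$-property, and the GUS-property in semidefinite linear complementarity problems, Math. Oper. Res. 27 (2002) 326–331.

12. T. Parthasarathy, D. Sampangi Raman, B. Sriparna, $P_2$-property need not imply strong monotonicity in the semidefinite LCPs, Research Report, Indian Statistical Institute, Chennai, 2001.
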